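\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\eff}{\mathrm{eff}}

\begin{document}
\title{Designs for the Mitscherlich regression function when the response distribution is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best three stimuli for Mitscherlich's function depend strongly on the response distribution, which is often unknown when an experiment is planned. We determine how much D-efficiency one design can guarantee for all distributions whose variance increases with the mean, at most quadratically. If $\mathcal R$ is the ratio of the largest to the smallest mean, the answer is asymptotically $[12/(25\log\log\mathcal R)]^{1/3}$, and an explicit design attains it. Serial dilutions and designs with a fixed number of stimuli miss this rate, and quadratic growth is the exact threshold for it. When the distribution is known, three stimuli always achieve efficiency at least $(9/16)^{1/3}$, and this constant is sharp.
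\end{abstract}

\section{Introduction}

Mitscherlich's function $\mathbb E(y|x)=\beta_1+\beta_2x^{\beta_3}$ relates a response $y$ to a stimulus $x$. It is used for yield and decay curves, and for checking the linearity of measurement systems. Such systems may operate over many orders of magnitude, with additive noise in one part of the range, counting noise in another, and proportional noise in a third. The relation between variance and mean is then something the experiment will reveal, but the stimuli have to be chosen beforehand.

For normal responses with constant variance, D-optimal designs for this function were found in \cite{BL,HC}. Heidari, Manju, IJzerman-Boon and van den Heuvel \cite{H} treated exponential families. They showed that the best three-point design contains both ends of the stimulus range if the canonical link $g$ satisfies
\begin{equation}
g'(\mu)\ge0,\qquad g''(\mu)\le0,\qquad \mu g''(\mu)+2g'(\mu)\ge0.\label{eq:link}
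\end{equation}
The middle stimulus is sensitive to the distribution. In one of their examples on $[0,15]$ it equals $5.52$, $2.67$ and $0.90$ for Gaussian, Poisson and Gamma responses, respectively.

For other regression functions, designs for a few specified distributions were compared in \cite{DKB,PCA}. Maximin designs for parametric families of variances were derived in \cite{DHI}, minimax designs for misspecified variances were computed in \cite{Yz}, and robust design is surveyed in \cite{W}. For the Mitscherlich function with constant variance, Braess and Dette \cite{BD} proved that maximin designs need arbitrarily many stimuli as the uncertainty about $\beta_3$ grows.

We ask how efficient a single design can be for \emph{all} distributions that satisfy (\ref{eq:link}). We are not aware of earlier work on this question. The class is infinite-dimensional, and the three-point designs of \cite{H} are not always D-optimal for its members. Nevertheless, the maximin efficiency can be determined asymptotically, including its constant.

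Section 2 sets up the model and the criterion. Section 3 gives the designs, the main result (Theorem \ref{th:main}), and examples. Section 4 compares them with earlier work and with dilution series, and treats other growth conditions on the variance. Section 5 concludes, and the appendices contain the proofs.

\section{Statistical model}

The responses are independent, with densities $\exp\{[y\theta-b(\theta)]/\phi+c_0(y,\phi)\}$ and means
\[
\mu=b'(\theta)=\beta_1+\beta_2x^{\beta_3},\qquad \beta_1\ge0,\quad\beta_2,\beta_3>0,\quad x\in[L,U],
\]
where $0\le L<U$. The variance is $\phi V(\mu)$, with $V=1/g'$, and we write $\sigma=\sqrt V$. The means at $L$ and $U$ are $\mu_L>0$ and $\mu_U$. We measure the width of the range by
\[
T=\log(\mu_U/\mu_L).
\]
The symbols $o$, $O$, $\lesssim$ and $\asymp$ refer to $T\to\infty$ and are uniform in $\boldsymbol\beta$, $L$, $U$ and $V$.

\subsection{Variance functions and information}

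Let $\mathcal V_p$ be the set of positive functions $V$ on $[\mu_L,\mu_U]$ such that $V$ is non-decreasing and $V/\mu^p$ is non-increasing. Conditions (\ref{eq:link}) say exactly that $V\in\mathcal V_2$. This class contains the Gaussian, Poisson, Negative Binomial and Gamma variance functions, and all their sums.

A design $\xi$ is a probability measure on $[L,U]$. Up to the factor $1/\phi$, its information matrix for $\boldsymbol\beta$ is
\[
I(\xi,V)=\int\frac1{V(\mu)}\frac{\partial\mu}{\partial\boldsymbol\beta}\frac{\partial\mu}{\partial\boldsymbol\beta^T}\,d\xi .
\]
Thus $V$ is unknown at the design stage, but the analysis uses the correct weights.

Put $z=(x/U)^{\beta_3}$ and $u=-\log z=\beta_3\log(U/x)$, with values $z_L$ and $u_L\le\infty$ at $x=L$. The derivatives of $\mu$ span the same space as
\begin{equation}
a=\frac{1-z}{1-z_L},\qquad h=zu-a\,z_Lu_L,\qquad c=\frac{z-z_L}{1-z_L},\label{eq:basis}
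\end{equation}
where $0\cdot\infty=0$. As functions of $\mu$, both $a$ and $c$ are linear, while $h$ is strictly concave and vanishes at both ends. The three-point design of \cite{H}, denoted by $\xi_V$, gives weight $1/3$ to $L$, to $U$, and to a maximizer of $h/\sigma$. We write $u_*$ and $\mu_*$ for the values of $u$ and $\mu$ at this maximizer.

\subsection{Maximin criterion}

We compare a design with the best of all designs for the true distribution:
\[
\eff(\xi,V)=\left(\frac{|I(\xi,V)|}{\max_\zeta|I(\zeta,V)|}\right)^{1/3},\qquad
e_p(\xi)=\inf_{V\in\mathcal V_p}\eff(\xi,V),\qquad E_p=\sup_\xi e_p(\xi).
\]
As in \cite{H}, the criterion is local in $\boldsymbol\beta$. Corollary \ref{cor} removes this restriction.

\textbf{Remark:} Not every member of $\mathcal V_p$ is the variance function of an exponential family. Those that are form a dense subset (Appendix C), so restricting to them changes none of our infima. Also, the members of $\mathcal V_p$ with $V(\mu_U)=1$ are equicontinuous and bounded away from zero. Hence any design can be discretized with an arbitrarily small change in $e_p$.

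\section{Maximin efficient designs}

We first need to know how far the three-point design can be from the unrestricted optimum.

\begin{thm}\label{th:three}
For every $V\in\mathcal V_2$ we have $\eff(\xi_V,V)\ge(9/16)^{1/3}=0.825\ldots$. The infimum of $\eff(\xi_V,V)$ over $\mathcal V_2$ tends to $(9/16)^{1/3}$ as $T\to\infty$.
\end{thm}
\begin{proof}
This is shown in Appendix B.
\end{proof}

So (\ref{eq:link}) does not make three stimuli optimal, but it limits the loss to $17.5\%$.

When $V$ is unknown, we spread out the middle stimulus. Regard $h$ as a function of $\mu$ and put $\rho=\mu h'/h$. Let $\mu_G<\mu_N$ be the maximizers of $h/\mu$ and $h$. They correspond to the middle stimuli for Gamma and Gaussian responses. Let $\nu$ be the measure on $[\mu_G,\mu_N]$ with the positive density $\rho(1-\rho)/\mu-\mu h''/h$, and let $\Lambda$ be its mass. We identify a mean with its stimulus.

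\begin{thm}\label{th:finite}
The design $\xi^\circ=\frac13(\delta_L+\delta_U+\nu/\Lambda)$ satisfies
\[
|I(\xi^\circ,V)|\ge|I(\xi_V,V)|/\Lambda\qquad\text{for all }V\in\mathcal V_2,
\]
and hence $e_2(\xi^\circ)^3\ge9/(16\Lambda)$. Moreover $\Lambda\le1+T/2$, and $\Lambda\le1+2\log(3T)$ if $T\ge5$.
\end{thm}
\begin{proof}
This is shown in Appendix B.
\end{proof}

The guarantee therefore decays no faster than $(\log T)^{-1/3}$. To attain the best constant, the weights must be adjusted. Put $K=\log\log T$ and
\[
\varphi(\gamma)=\begin{cases}
1/3,&\gamma\le18/25,\\
4/(3\sqrt{34-25\gamma}),&18/25\le\gamma\le1,\\
4/9,&\gamma\ge1.
\end{cases}
\]
Let $\pi$ be the measure with mass $8/25$ at $L$, mass $1/3$ at $U$, and density
\begin{equation}
\varphi\!\left(\frac{\log u}{\log T}\right)\frac{du}{u\log T},\qquad 1/K\le u\le2T,\label{eq:design}
\end{equation}
where the density is doubled on $u\le K^2$, and any mass at $u>u_L$ is moved to $L$. Since $\int_0^1\varphi=26/75$, the total mass is $1+o(1)$. Let $\xi_T$ be $\pi$ divided by its total mass.

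\begin{thm}\label{th:main}
As $T\to\infty$,
\[
E_2=(1+o(1))\left(\frac{12}{25\log T}\right)^{1/3},
\]
and $e_2(\xi_T)=(1+o(1))E_2$.
\end{thm}
\begin{proof}
This is shown in Appendix B.
\end{proof}

The interior stimuli are thus spread almost evenly in $\log\log(U/x)$, whereas a dilution series is even in $\log(U/x)$. Covering all possible middle stimuli costs a factor $1/(2\log T)$ in the determinant. The remaining factor $24/25$ comes from variances that are constant below some level and quadratic just above it, for which four stimuli are better than three.

The order in Theorem \ref{th:main} can be reached with very little knowledge of $\boldsymbol\beta$.

\begin{cor}\label{cor}
Let $0<B_1\le B_2$ and $\bar T\ge5$. One design satisfies
\[
\eff(\xi,V)^3\ge\frac{9}{16\,[1+2\log(3\bar TB_2/B_1)]}
\]
for all $\boldsymbol\beta$ with $B_1\le\beta_3\le B_2$ and $5\le T\le\bar T$, and all $V\in\mathcal V_2$. It gives weight $1/3$ to each of $L$ and $U$. In the variable $v=\log(U/x)$, the remaining third is proportional to $\delta_{v_1}+2\,dv/v$ on $[v_1,v_2]$, with $v_1=2/(3B_2)$ and $v_2=2\bar T/B_1$. Stimuli below $L$ are replaced by $L$.
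\end{cor}
\begin{proof}
Let $H$ be $h/\sigma$ divided by its maximum, and put $v_*=u_*/\beta_3$. Lemma \ref{lem:shape} in Appendix A gives $v_*\in[v_1,v_2]$, and $H\ge v/v_*$ for $v\le v_*$. The integral of $H^2$ against $\delta_{v_1}+2\,dv/v$ is therefore at least
\[
(v_1/v_*)^2+\int_{v_1}^{v_*}2v\,dv/v_*^2=1.
\]
This measure has mass $1+2\log(v_2/v_1)$. Now apply (\ref{eq:low}) and Theorem \ref{th:three}.
\end{proof}

\subsection{Examples}

\textbf{A range that includes a blank:} If $L=0$, then $h=ue^{-u}$. The Gaussian middle stimulus has $u=1$, and the Gamma middle stimulus solves $(u_G-1)e^{u_G}=e^T-1$. Evaluating (\ref{eq:Lambda}) below gives
\[
\Lambda=2\log u_G-1+\frac2{e^T-1}\int_1^{u_G}\frac{e^u}u\,du .
\]
For comparison, take equal weights at $L$, $x$ and $U$. By the monotonicity of $\sigma$ and $\sigma/\mu$, the worst efficiency of this design relative to $\xi_V$ is
\[
\min\left\{\frac{h}{\max h},\ \frac{h/\mu}{\max(h/\mu)}\right\}^{2/3},
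\]
evaluated at $x$. The best compromise has $\mu(x)=\max h/\max(h/\mu)$.

Table \ref{tab} lists the guarantees. Its first row is the setting $\boldsymbol\beta=(0.5,1,1)^T$, $U=15$ of \cite{H}, where the compromise $x=2.55$ is adequate. Spreading the middle stimulus pays off on the wider ranges.

\begin{table}[h]
\centering
\caption{Worst efficiency over $\mathcal V_2$, relative to $\xi_V$, for $L=0$ (rounded). The last column is the lower bound $\Lambda^{-1/3}$.\label{tab}}
\begin{tabular}{|c|c||c|c|c|}
\hline
$\mu_U/\mu_L$&$\Lambda$&Gaussian design&Compromise&$\xi^\circ$\\
\hline\hline
$31$&1.52&64\%&88\%&87\%\\
$10^3$&2.49&37\%&68\%&74\%\\
$10^6$&3.90&21\%&47\%&64\%\\
$10^{12}$&5.40&12\%&32\%&57\%\\
\hline
\end{tabular}
\end{table}

\textbf{Negative Binomial responses:} The family $V=\mu+\mu^2/k$ with unknown $k$ already forces the order $(\log T)^{-1/3}$. Put $w=\log(\mu_U/\mu)$ and $k=\mu_Ue^{-t}$, with $1\le t\le T/2$. Lemma \ref{lem:shape}(iv) gives
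\[
H\lesssim t^{-1}\max(w,1)\min(1,e^{(t-w)/2}),
\]
so $\int_1^{T/2}H^2\,dt/t=O(1)$ uniformly in $w$. By (\ref{eq:had}), every design has $\eff^3=O(1/\log T)$ for some $k$.

\section{Relations to Earlier Work and Extensions}

\subsection{Existing Bounds and Constructions}

For arbitrary three-parameter models, the Dvoretzky--Rogers bound in the form of \cite{PS} (see \cite[Theorem 2]{FNZ}) guarantees a three-point design with $\eff^3\ge2/5$. No such general bound can exceed $1/2$, as the six non-zero $0$--$1$ vectors with consecutive ones show. The value $9/16$ in Theorem \ref{th:three} thus depends on the structure of the model. Extremal sets of few vectors are also studied in \cite{PS}, and we claim no novelty for the five-vector configuration used in our proof.

Our upper bounds on optimal determinants use the duality between designs and enclosing ellipsoids \cite{ST}. Braess and Dette \cite{BD} bound maximin efficiencies from below by mixing locally optimal designs along a logarithmic scale, without obtaining sharp constants. A measure consisting of an atom and a density of type $dv/v$ is also familiar from online search \cite{EFKT}.

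The inequality in Theorem \ref{th:three} and the determinant bound in Theorem \ref{th:finite} use only that $h$ is smooth and strictly concave in $\mu$. They therefore also hold for the Michaelis--Menten curve $\beta_1+\beta_2x/(\beta_3+x)$, where $h=(\mu-\mu_L)(\mu_U-\mu)$. There (\ref{eq:Lambda}) gives $\Lambda\le1+2\log2$ on every range. The unbounded loss in Theorem \ref{th:main} is caused by the term $z\log z$ of the Mitscherlich function.

\subsection{Few Stimuli and Dilution Series}

By a \emph{dilution design} we mean a design with equal weights at $U/d,\ldots,U/d^k$, for any $d>1$ and $k\ge1$, and arbitrary further weights at $L$ and $U$.

\begin{thm}\label{th:few}
(a) For fixed $m\ge3$, the supremum of $e_2(\xi)$ over designs with at most $m$ stimuli is of exact order $(\log T/T)^{2/(3m-6)}$.

(b) Uniformly over all dilution designs, $e_2(\xi)=O(T^{-2/9})$.
\end{thm}
\begin{proof}
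This is shown in Appendix B.
\end{proof}

Both types of design lose a power of $T$, whereas $\xi_T$ loses only a power of $\log T$.

\subsection{Other Growth Conditions}

In \cite{H}, the last condition of (\ref{eq:link}) ensures that $U$ is an optimal stimulus. Its constant $2$ is also the critical value for our problem.

\begin{thm}\label{th:p}
(a) If $0<p<2$ and $T\ge5$, then $E_p^3\ge\frac9{16}\big[1+2\log\frac3{2-p}\big]^{-1}$.

(b) For fixed $p>2$ we have $E_p\asymp T^{-2/3}$. This order is attained by giving weight $1/3$ to $L$ and spreading the rest uniformly over $0\le u\le T$.
\end{thm}
\begin{proof}
This is shown in Appendix B.
\end{proof}

Uncertainty between Gaussian and Poisson growth ($p=1$) thus has a bounded cost. If inverse Gaussian growth ($p=3$) is allowed, the cost is a power of $T$, and the lowest stimulus together with a fine dilution series has the optimal order.

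\section{Summary and Discussion}

Under conditions (\ref{eq:link}), the efficiency that can be guaranteed without knowing the response distribution is asymptotically $[12/(25\log\log(\mu_U/\mu_L))]^{1/3}$. It tends to zero, but very slowly. A design that uses only rough bounds on the parameters has the same order.

The error term in our proof of Theorem \ref{th:main} also decreases very slowly, so the theorem should not be used as a numerical approximation. For a given range, Theorem \ref{th:finite} and the compromise of Section 3.1 provide explicit guarantees. We have not determined the exact maximin design for finite $T$. The corresponding problem for testing linearity, where only $\beta_1$ or $\beta_3$ is of interest, also remains open.

\section*{Appendix A}

This appendix collects the tools for the proofs. For $V\in\mathcal V_2$, rescale (\ref{eq:basis}) to
\[
A=\frac{a\,\sigma(\mu_L)}\sigma,\qquad H=\frac{h/\sigma}{\max(h/\sigma)},\qquad C=\frac{c\,\sigma(\mu_U)}\sigma .
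\]
The vector $\boldsymbol f=(A,H,C)^T$ equals $\boldsymbol e_1$ at $L$ and $\boldsymbol e_3$ at $U$. Let $M(\xi)=\int\boldsymbol f\boldsymbol f^Td\xi$ and $D=27\max_\zeta|M(\zeta)|$. Then $|M(\xi_V)|=1/27$, so $D\ge1$, and
\[
\eff(\xi,V)^3=27|M(\xi)|/D .
\]
Splitting off the atom at $U$ and applying the Cauchy--Binet formula to the $(A,H)$ block gives
\begin{equation}
\begin{split}
|M(\xi)|&\ge\xi(\{U\})\iint_{u<s}[A(s)H(u)-A(u)H(s)]^2\,d\xi(u)\,d\xi(s)\\
&\ge\xi(\{U\})\,\xi(\{L\})\int H^2d\xi .
\end{split}\label{eq:low}
\end{equation}
Hadamard's inequality and Lemma \ref{lem:shape}(i) give
\begin{equation}
|M(\xi)|\le\int A^2d\xi\int H^2d\xi\int C^2d\xi\le\int H^2d\xi .\label{eq:had}
\end{equation}
Finally, let $M$ be the second moment matrix of a probability measure on $\mathbb R^3$, and let $Q$ be a positive definite quadratic form that is at most $1$ on its support. Then $\mathrm{tr}(QM)\le1$, and the arithmetic--geometric mean inequality gives
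\begin{equation}
27|M|\le1/|Q|.\label{eq:ell}
\end{equation}

Throughout, $w=\log(\mu_U/\mu)\in[0,T]$, $r=H/C$ and $q=A/H$.

\begin{lem}\label{lem:shape}
Let $V\in\mathcal V_2$, and regard all quantities as functions of $u\in(0,u_L)$.
\begin{enumerate}
\item[(i)] $A$ is non-decreasing, $C$ is non-increasing, and $A,H,C\in(0,1]$.
\item[(ii)] $r$ increases strictly from $0$, while $r/u$, $H/u$ and $h/(zu)$ are non-increasing.
\item[(iii)] $qe^{-u/2}$ is non-decreasing. Moreover, $A\le H$ for $u\le u_*$, and $C\le H$ for $u\ge u_*$.
\item[(iv)] If $T\ge5$, then $u_L\ge T$ and
\[
e^{-w}-e^{-T}\le c\le z\le e^{-w},\qquad zu-Te^{-T}\le h\le zu\le\max(w,1)e^{-w}.
\]
Also $h(1)\ge1/3$ and $2/3\le u_*\le2T$. Uniformly for $1\le w\le T/2$, we have $h=(1+o(1))we^{-w}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The functions $a$ and $1/\sigma$ are non-decreasing in $u$. The function $C$ is a constant times $(1-\mu_L/\mu)(\mu/\sigma)$, and both factors are non-increasing in $u$.

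(ii) Since $h$ is strictly concave in $z$ and vanishes at $z_L$, the ratio $h/c$ is strictly increasing in $u$. If $L=0$ it equals $u$. Otherwise
\[
\frac hc=(1-z_L)\left[u-\frac{u_L-u}{e^{u_L-u}-1}\right]+z_Lu_L ,
\]
which is concave in $u$ because $s/(e^s-1)$ is convex. It vanishes at $u=0$, so $r/u$ is non-increasing. Multiplying by the non-increasing functions $C$ and $c/z$ gives the other two claims.

(iii) Up to a constant, $qe^{-u/2}$ is the product of $\sinh(u/2)/u$ and $zu/h$, and both are non-decreasing. The rest follows from $q(u_*)\le1\le r(u_*)$.

(iv) We have $e^{-w}=c+e^{-T}a$ and $c\le z$. Since $\beta_1\ge0$, also $z\le e^{-w}$. Thus $u\ge w$, $u_L\ge T$ and $z_Lu_L\le Te^{-T}$. This gives the displayed bounds, the asymptotic formula, and $h(1)\ge e^{-1}-5e^{-5}>1/3$.

The function $h$ increases strictly up to $u=1-u_L/(e^{u_L}-1)>2/3$, and so does $h/\sigma$. Hence $u_*\ge2/3$. Since $\sigma$ varies by a factor of at most $e^T$, we have $u_*e^{-u_*}\ge h(u_*)\ge e^{-T}/3$. This forces $u_*\le2T$.
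\end{proof}

The next lemma encloses part of the curve $(H,C)$ in an ellipse whose area is controlled by $\int H^2du/u$. It links the design (\ref{eq:design}) to the unknown D-optimal design.

\begin{lem}\label{lem:ellipse}
Let $0<u_1<u_L$, $(H_1,C_1)=(H(u_1),C(u_1))$, and $J=\int_0^{u_1}2H^2du/u$. For every finite subset of $(0,u_1]$ that contains $u_1$, there are $\lambda,J_0>0$ such that
\[
(C-\lambda H)^2+H^2/J_0\le1\ \text{ on this subset},\qquad J_0\,[1+(C_1-\lambda H_1)^2]\le J .
\]
\end{lem}
\begin{proof}
Consider the maximum of $H^2/[1-(C-\lambda H)^2]$ over the subset, on the bounded open interval of $\lambda$ where all denominators are positive. This interval contains all small $\lambda>0$, and the maximum tends to infinity at its ends. Choose $\lambda$ to minimize it, and call the minimum $J_0$. This gives the first claim.

The maximum is attained at a point with $C-\lambda H\ge0$ and at a point, possibly the same, with $C-\lambda H\le0$. Otherwise a small change in $\lambda$ would reduce it. We mark these points by the subscripts $-$ and $+$, respectively. In particular $\lambda>0$.

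We may assume $\lambda=1$ after multiplying $H$ by $\lambda$, which multiplies $J$ and $J_0$ by $\lambda^2$. Then $r_-\le1\le r_+\le r_1$, where $r_1=r(u_1)$. Since $C_-\le1$,
\[
J_0[1-(1-r_-)^2]\le H_-^2\le r_-^2 ,
\]
and so $J_0\le r_-/(2-r_-)\le r_-$. Also $H_+^2\ge J_0(1-H_+^2)$, so $H_+^2\ge J_0/(1+r_-)$.

By Lemma \ref{lem:shape}, $dr/r\le du/u$ and $C$ is non-increasing. Therefore
\[
J\ge\int_0^{u_1}C^2\,d(r^2)\ge H_-^2+S,\qquad S=C_+^2(r_+^2-r_-^2)+C_1^2(r_1^2-r_+^2).
\]
There are two lower bounds for $S$:
\[
S\ge C_1^2(r_1^2-1)\ge(C_1-H_1)^2,\qquad S\ge H_+^2(1-r_-^2)\ge J_0(1-r_-).
\]
Average them with weights $r_-$ and $1-r_-$, and use $r_-\ge J_0$. This gives $S\ge J_0(C_1-H_1)^2+J_0(1-r_-)^2$. Adding the lower bound for $H_-^2$ proves the second claim.
\end{proof}

\section*{Appendix B}

We keep $K=\log\log T$ and put $\varepsilon=e^{-K}$. As a function of $w$, the class $\mathcal V_2$ is described by the condition that $-\log\sigma$ has slopes in $[0,1]$.

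\subsection*{Proof of Theorem \ref{th:three}}

At interior stimuli put $X=\min(A/H,1)$ and $Y=\min(C/H,1)$. By Lemma \ref{lem:shape}, $X$ is non-decreasing and $Y$ is non-increasing in $u$. Two values of $X+Y$ thus differ by at most $1$. Hence either $X+Y\le3/2$ everywhere, or $X+Y\ge1/2$ everywhere. We can write
\[
\boldsymbol f=H\,(X,1,Y)^T+(A-H)_+\boldsymbol e_1+(C-H)_+\boldsymbol e_3 .
\]
Since $\min(A,C)\le H$, the coefficients sum to $\max(A,H,C)\le1$.

Consider the forms
\[
Q_\tau=(A-\tau H)^2+(C-\tau H)^2+\tfrac12(A-\tau H)(C-\tau H)+\tfrac35H^2 .
\]
They have determinant $9/16$ and equal $1$ at $\boldsymbol e_1$ and $\boldsymbol e_3$. Moreover, $Q_{2/5}(X,1,Y)=1$ when $(X,Y)$ is one of
\[
(0,0),\quad(1,0),\quad(1,\tfrac12),\quad(\tfrac12,1),\quad(0,1).
\]
These are the vertices of the part of the unit square where $X+Y\le3/2$. In the first case, convexity therefore gives $Q_{2/5}(\boldsymbol f)\le1$ at every stimulus. In the second case, the reflection $(X,Y)\mapsto(1-X,1-Y)$ gives $Q_{3/5}(\boldsymbol f)\le1$. By (\ref{eq:ell}), $D\le16/9$.

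For sharpness, take $\sigma=e^{-w}\max(1,w/K)$ for $w\le K^2$, and keep $\sigma$ constant for larger $w$. Then $V\in\mathcal V_2$. Replace $H$ by its multiple $h/(K\sigma)$, which does not affect efficiencies. By Lemma \ref{lem:shape}(iv) this function is at most $1$, so $|M(\xi_V)|\le1/27$. By the same lemma, the vectors $\boldsymbol f$ at $w=0,K,K^2/2,K^2,T$ converge to
\[
(0,0,1),\quad(0,1,1),\quad(0,1,0),\quad(1,1,0),\quad(1,0,0).
\]
With weights $\frac29,\frac29,\frac19,\frac29,\frac29$, the determinant converges to $16/243=\frac{16}9\cdot\frac1{27}$. \qed

\subsection*{Proof of Theorem \ref{th:finite}}

In this proof all functions and derivatives are in terms of $\mu$. The functions $h'$ and $\mu h'-h$ decrease strictly, with zeros $\mu_N$ and $\mu_G$. So $\rho(\mu_G)=1$, $\rho(\mu_N)=0$, and $0\le\rho\le1$ in between. The function $h/\sigma=(h/\mu)(\mu/\sigma)$ increases strictly below $\mu_G$ and decreases strictly above $\mu_N$. Hence $\mu_*\in[\mu_G,\mu_N]$.

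The density of $\nu$ equals $2\rho(1-\rho)/\mu-\rho'$. It follows that
\[
h^2\,d\nu=d[(1-\rho)h^2],\qquad \frac{h^2}{\mu^2}\,d\nu=-d\Big[\frac{\rho h^2}{\mu^2}\Big].
\]
We have $V\le V(\mu_*)$ below $\mu_*$, and $V\le V(\mu_*)\mu^2/\mu_*^2$ above $\mu_*$. Therefore
\[
\int\frac{h^2}V\,d\nu\ge\frac{[1-\rho(\mu_*)]h(\mu_*)^2+\rho(\mu_*)h(\mu_*)^2}{V(\mu_*)}=\max\frac{h^2}V .
\]
Thus $\int H^2d\nu\ge1$, and (\ref{eq:low}) gives $|M(\xi^\circ)|\ge1/(27\Lambda)$.

Finally,
\begin{equation}
\Lambda=1+2\int_{\mu_G}^{\mu_N}\rho(1-\rho)\frac{d\mu}\mu\le1+2\int_{\mu_G}^{\mu_N}(1-\rho)\frac{d\mu}\mu=1+2\log\frac{h(\mu_G)/\mu_G}{h(\mu_N)/\mu_N}.\label{eq:Lambda}
\end{equation}
The first integral is at most $T/4$. For $T\ge5$, Lemma \ref{lem:shape}(iv) gives $h(\mu_G)/\mu_G\le T/\mu_U$ and $h(\mu_N)/\mu_N\ge1/(3\mu_U)$. \qed

\subsection*{Proof of Theorem \ref{th:main}: the upper bound}

Let $\xi$ be any design. Let $\omega_U$, $\omega$ and $\omega_L$ be its masses on $\{w\le K\}$, on $W=\{K<w<T-K\}$, and on $\{w\ge T-K\}$. Put $G(s)=\xi(W\cap\{w>s\})$.

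For $t\in[t_0,T/2]$, with $t_0=\log^2T$, we define two members of $\mathcal V_2$, both with $\sigma=1$ at $w=0$.
\begin{itemize}
\item Type I: $-\log\sigma$ has slope $1$ on $[K,t]\cup[T-K,T]$ and slope $0$ elsewhere.
\item Type II: $-\log\sigma$ has slope $1$ on $[K,t]$ and slope $0$ elsewhere.
\end{itemize}
In both cases replace $H$ by its multiple $e^Kh/(t\sigma)$. By Lemma \ref{lem:shape}(iv), for large $T$,
\[
H\le\chi_t(w):=\frac wt\min(1,e^{t-w})\ \text{ on }W,\qquad H\le\frac{e^K}t\ \text{ outside }W,
\]
and $C\le\varepsilon$ for $w\ge K$. Furthermore, $A\le\varepsilon$ holds for $w\le T-K$ in type I, and for $w\le t-K$ in type II.

In type I, the points $w=0,t,T$ show that the optimal determinant is at least $(1-o(1))/27$. In type II, the vectors at $w=0,t-K,t,T$ converge, uniformly in $t$, to
\[
(0,0,1),\quad(0,1,0),\quad(1,1,0),\quad(1,0,0).
\]
The weights $\frac13,\frac29,\frac29,\frac29$ then give the determinant $(4/3-o(1))/27$.

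Put $\psi(s)=\min\{\omega_L,\frac34(\omega_L+s)\}$. Hadamard's inequality for the two types yields
\begin{equation}
e_2(\xi)^3\le(27+o(1))(\omega_U+\varepsilon^2)\big[\psi(G(t-K))+\varepsilon^2\big]\Big[\frac{e^{2K}}{t^2}+\int_W\chi_t^2\,d\xi\Big].\label{eq:test}
\end{equation}
We integrate this against $2\,dt/t$ over $[t_0,T/2]$. This measure has mass $(2-o(1))\log T$, and the term $e^{2K}/t^2$ contributes $o(1)$.

Fix $w\in W$. Since $\chi_t(w)^2\le\min(1,e^{t-w})$ for $t\ge2$, the values $t\le w+K$ contribute at most $2(K+1)/t_0=o(1)$ to $\int2\chi_t(w)^2dt/t$. The values $t>w+K$ contribute at most $\int_w^\infty2w^2t^{-3}dt=1$, and they satisfy $G(t-K)\le G(w)$. Hence
\[
\begin{split}
(2-o(1))\,e_2(\xi)^3\log T&\le27\omega_U\int_W\psi(G(w))\,d\xi+o(1)\\
&\le27\omega_U\int_0^\omega\psi(s)\,ds+o(1).
\end{split}
\]
The last step holds because $\psi$ is non-decreasing and $\xi\{w\in W:G(w)>s\}\le\omega-s$ for $0\le s\le\omega$.

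If $\omega\ge\omega_L/3$, the last integral equals $\omega_L(\omega-\omega_L/24)$. The numbers $\omega_U$, $25\omega_L/24$ and $\omega-\omega_L/24$ sum to $1$, so their product is at most $1/27$. The main term is then at most $24/25$.

If $\omega<\omega_L/3$, the integral is at most $\omega_L\omega\le\frac3{16}(1-\omega_U)^2$, and the main term is at most $3/4$. All error terms are uniform in $\xi$. Hence $E_2^3\le(12/25+o(1))/\log T$.

\subsection*{Proof of Theorem \ref{th:main}: the lower bound}

Since $\pi$ has mass $1+o(1)$, it suffices to show, uniformly in $V\in\mathcal V_2$, that
\begin{equation}
27|M(\pi)|\ge(1-o(1))\frac{12\,D}{25\log T}.\label{eq:goal}
\end{equation}

\emph{Step 1: small $u_*$.} Suppose $u_*\le K^2$. We have $u_*\ge2/3$, and $H\ge u/u_*$ for $u\le u_*$. The doubled density therefore gives $\int H^2d\pi\ge(1-o(1))/(3\log T)$. By (\ref{eq:low}), $27|M(\pi)|\ge(24/25-o(1))/\log T$. Since $D\le16/9<2$, this proves (\ref{eq:goal}). From now on assume $u_*>K^2$.

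\emph{Step 2: locating the transition from $H$ to $A$.} We have $q(u_*)\le1$, and $q\to\infty$ as $u\to u_L$. By Lemma \ref{lem:shape}(iii) there are $u_1<u_2$ with $q(u_1)=\varepsilon$ and $q(u_2)=1/\varepsilon$, and they satisfy
\[
u_1\ge u_*-2K>K^2-2K,\qquad u_*\le u_2\le u_1+4K .
\]
In particular $u_2/u_1\to1$. Also $q(1)\ge A(1)\ge(1-e^{-1})e^{-T}$ and $\varepsilon\ge q(1)e^{(u_1-1)/2}$. Hence $u_1\le2T$ for large $T$.

Define $H_1$, $C_1$ and $J$ as in Lemma \ref{lem:ellipse}, and put
\[
\alpha=A(u_2),\qquad J^+=J+\frac{\alpha^2}{4-\alpha^2}H_1^2 .
\]
Since $H/u$ is non-increasing, $J\ge H_1^2$ and $J\ge\min(1,u_1^2/u_*^2)=1-o(1)$. We compare both sides of (\ref{eq:goal}) with $J^+$.

\emph{Step 3: $D\le J^++o(1)$.} By Carath\'eodory's theorem there is a D-optimal design with finite support. Replace each of its vectors $(A,H,C)$ as follows.
\begin{itemize}
\item If $u\le u_1$, use $(0,H,C)$. Here $A\le\varepsilon$.
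\item If $u_1<u<u_2$, use $(A,sH_1,sC_1)$ with $s=C/C_1\le1$. Here $A\le\alpha$, and $0\le H-sH_1=H(1-r(u_1)/r)\le1-u_1/u_2$.
\item If $u\ge u_2$, use $(A,0,0)$. Here $C\le H\le\varepsilon$.
\end{itemize}
All coordinates stay in $[0,1]$ and move by $o(1)$. So the determinant changes by $o(1)$.

Apply Lemma \ref{lem:ellipse} to $u_1$ and the support points in $(0,u_1]$. Let $\langle\cdot,\cdot\rangle$ be the inner product on pairs $P=(H,C)$ with $\|P\|^2=(C-\lambda H)^2+H^2/J_0$. Put $P_1=(H_1,C_1)$ and
\[
Q(A,P)=A^2-\alpha A\langle P_1,P\rangle+\|P\|^2 .
\]
This form is positive definite, with determinant $(1-\alpha^2\|P_1\|^2/4)/J_0$. It is at most $1$ on the vectors of the first and third kind, including $(0,0,1)$. The vectors of the second kind lie in the rectangle with corners $(0,0)$, $(\alpha,0)$, $(0,P_1)$ and $(\alpha,P_1)$. We have
\[
Q(\alpha,P_1)=\alpha^2+(1-\alpha^2)\|P_1\|^2\le1,
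\]
so $Q\le1$ on this rectangle by convexity. By (\ref{eq:ell}) and Lemma \ref{lem:ellipse},
\[
D-o(1)\le\frac{J_0}{1-\alpha^2\|P_1\|^2/4}\le J_0+\frac{\alpha^2}{4-\alpha^2}\big[J_0(C_1-\lambda H_1)^2+H_1^2\big]\le J^+ .
\]

\emph{Step 4: the determinant of $\pi$.} Restrict the double integral in (\ref{eq:low}) to $u\le u_1$ and $s\ge u_2$. There $A(u)H(s)\le\varepsilon^2A(s)H(u)$, so
\begin{equation}
|M(\pi)|\ge\frac{(1-\varepsilon^2)^2}3\int_{u\le u_1}H^2d\pi\int_{u\ge u_2}A^2d\pi .\label{eq:product}
\end{equation}
Put $\gamma=\log u_1/\log T$ and $R=\int_{\min(\gamma,1)}^1\varphi$. The second integral is at least $\frac8{25}+\alpha^2R-o(1)$.

In the first integral, write $\varphi=\frac13+(\varphi-\frac13)$. For $u\le1$ we have $H(u)\le h(u)/h(1)\le3u$, so the interval $(0,1/K)$ contributes $o(1)$ to $J$. On $[u_1/K,u_1]$ we have $H\ge H_1u/u_1$, and the factor $\varphi$ in (\ref{eq:design}) equals $\varphi(\gamma)-o(1)$. Therefore
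\[
2\log T\int_{u\le u_1}H^2d\pi\ge\tfrac13(J-H_1^2)+\varphi(\gamma)H_1^2-o(1).
\]

For $18/25\le\gamma\le1$ we have $\frac8{25}+R=\frac8{75}\sqrt{34-25\gamma}$. It follows that, for every $\gamma$,
\[
\varphi(\gamma)\min\left\{\tfrac8{25},\ \tfrac34\left(\tfrac8{25}+R\right)\right\}=\tfrac8{75}.
\]
The product $(\frac8{25}+\alpha^2R)(1-\alpha^2/4)$ is concave in $\alpha^2\in[0,1]$, so it is at least the minimum in this formula. Consequently
\[
\left[\tfrac13(J-H_1^2)+\varphi(\gamma)H_1^2\right]\left(\tfrac8{25}+\alpha^2R\right)\ge\frac8{75}\left[J-H_1^2+\frac{H_1^2}{1-\alpha^2/4}\right]=\frac8{75}J^+ .
\]
Both factors on the left are bounded away from zero, so the additive errors are also relative errors. Now (\ref{eq:product}) gives $27|M(\pi)|\ge(1-o(1))\,12J^+/(25\log T)$. Together with Step 3, this proves (\ref{eq:goal}). \qed

\subsection*{Proof of Theorem \ref{th:few}}

(a) Put $\eta=(\log T/T)^{1/(m-2)}$. We must show that the best value of $e_2^3$ has order $\eta^2$.

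For the lower bound, give equal weights to $L$, $U$, and the points $u=s_j=\eta^{1-j}\log(1/\eta)$ for $1\le j\le m-2$. Note that $s_{m-2}\asymp\eta T$ and $u_*\le2T$. If $u_*\ge s_1$, the largest $s_j\le u_*$ has $H(s_j)\ge s_j/u_*\gtrsim\eta$. If $u_*<s_1$, then $H(s_1)\ge h(s_1)/h(u_*)\gtrsim\eta$. So (\ref{eq:low}) and Theorem \ref{th:three} give $e_2^3\gtrsim\eta^2$.

For the upper bound, let $\xi$ have support $w_1<\dots<w_k$ with $k\le m$. We may assume $e_2(\xi)^3\ge T^{-2}$, and hence $k\ge3$.

For $\sigma=1$, both $H$ and $C$ are at most $3e^{-w/2}$. Each term in the determinant of three distinct support vectors contains a value of $H$ or $C$ at some $w\ge w_2$. By Cauchy--Binet, $|M(\xi)|\lesssim e^{-w_2}$, so $w_2\lesssim\log T$. For $\sigma=e^{-w}$ we have $A\le e^{w-T}$, and (\ref{eq:had}) gives $w_k\ge T/2$. Hence some $j\in\{2,\ldots,k-1\}$ satisfies $\max(w_j,1)\lesssim\eta\,w_{j+1}$.

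Now take $t=w_{j+1}/2\gtrsim1/\eta$ and $\sigma=e^{-\min(w,t)}$. Then $\max(h/\sigma)\gtrsim t$. It follows that $H\lesssim\eta$ for $w\le w_j$, and $H\lesssim e^{-t}\lesssim\eta$ for $w\ge w_{j+1}$. By (\ref{eq:had}), $e_2(\xi)^3\lesssim\eta^2$.

(b) The dilutions are at $u=j\Delta$ with $\Delta=\beta_3\log d$, and each has weight at most $1/k$. For $\sigma=1$ we have $H^2\le9e^{-u}$, so $\int H^2d\xi\le9/(k\Delta)$. For $\sigma=e^{-w}$ we have $h/\sigma\le u$ and $\max(h/\sigma)\gtrsim T$, so $\int H^2d\xi\lesssim(k\Delta/T)^2$. The smaller of these bounds is $O(T^{-2/3})$, and (\ref{eq:had}) completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:p}}

(a) Write
\[
\frac h\sigma=\frac h{zu}\cdot\frac{z^{p/2}}\sigma\cdot ue^{-(1-p/2)u}.
\]
The first factor is non-increasing in $u$ by Lemma \ref{lem:shape}. So is the second, because $z/\mu$ and $\mu^{p/2}/\sigma$ are. The third decreases for $u>2/(2-p)$. Thus $2/3\le u_*\le2/(2-p)$, and the proof of Corollary \ref{cor} applies with $v_2/v_1=3/(2-p)$.

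(b) The bounds on $z$ in Lemma \ref{lem:shape}(iv) do not involve $V$. They give $z\le\mu/\mu_U\le2z$ for $u\le T$.

For the upper bound, let $\mu_t$ be the mean at $u=t\in[0,T/2]$, and take $V=\max(1,\mu/\mu_t)^p$. Then $\sigma\asymp e^{p(t-u)_+/2}$. Use the basis $1$, $e^{t-u}$, $(t-u)e^{t-u}$, divided by $\sigma$. The first coordinate is at most $1$, and the squares of the other two are $O(e^{-\kappa|u-t|})$ for some $\kappa=\kappa(p)>0$. The points $u=t,t+1,t+2$ give a fixed positive determinant. By Hadamard's inequality,
\[
\eff(\xi,V)^3\lesssim\Big(\int e^{-\kappa|u-t|}d\xi\Big)^2 .
\]
The average of this integral over $t\in[0,T/2]$ is $O(1/T)$. Hence $E_p^3\lesssim T^{-2}$.

For the lower bound, let $\xi$ be the stated design. The span of $1,e^{-u},ue^{-u}$ is translation invariant and consists of functions bounded on $[0,\infty]$. By equivalence of norms, its members $F$ satisfy $\sup_{u\ge s}F(u)^2\lesssim\int_s^{s+1}F^2du$. Given $u_0\in[0,u_L]$, take $s=\min(u_0,T-1)$. On $[s,s+1]$, the function $V$ is at most $(2e)^p$ times its value at $u_0$. Thus
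\[
(F^2/V)(u_0)\lesssim\int_0^T\frac{F^2}V\,du\lesssim T\int\frac{F^2}V\,d\xi .
\]
Use the basis $(a,h,c)/\sigma$, and let $N$ denote the block of the information matrix that belongs to $(h,c)$. We have shown that $N(\zeta)\preceq O(T)N(\xi)$ for every design $\zeta$. By Fischer's inequality, the full determinant for $\zeta$ is at most $|N(\zeta)|/V(\mu_L)$. Because of the atom at $L$, the full determinant for $\xi$ is at least $|N(\xi)|/(3V(\mu_L))$. Hence $e_p(\xi)^3\gtrsim T^{-2}$. \qed

\section*{Appendix C}

We show that every $V\in\mathcal V_p$, $p>0$, is a uniform limit on $[\mu_L,\mu_U]$ of members of $\mathcal V_p$ that are variance functions of exponential families with known dispersion. This justifies the remark in Section 2, since $\eff(\xi,V)$ and $\eff(\xi_V,V)$ are continuous under such limits.

As a function of $\log\mu$, the function $\log V$ has slopes in $[0,p]$. Extend it by constants, smooth it, and mix it with a small multiple of a linear function of slope $p/2$. We may therefore assume that $V$ is smooth, with $0<\mu V'/V<p$ on a compact interval $\mathcal I\subset(0,\infty)$ that contains $[\mu_L,\mu_U]$ in its interior.

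Choose $\Psi$ with $\Psi''=1/V$. The densities proportional to $\exp\{n[y\theta-\Psi(y)]\}$ on $\mathcal I$ form an exponential family with $\phi=1/n$ and cumulant function $b_n$, say. Take $\theta=\Psi'(y_0)$, with $y_0$ in a compact subset of the interior of $\mathcal I$. Up to a constant, the log density of $Z=\sqrt n\,(y-y_0)$ is
\[
-\frac{Z^2}{2V}+\frac{V'Z^3}{6V^2\sqrt n}+O(Z^4/n),
\]
with $V$ and $V'$ evaluated at $y_0$. It is also bounded above by $-Z^2/(2\max_{\mathcal I}V)$. As $n\to\infty$, Laplace's method gives, with uniform errors $O(1/n)$,
\[
\mathbb EZ=\frac{V'}{2\sqrt n},\qquad\mathbb EZ^2=V,\qquad\mathbb EZ^3=\frac{5VV'}{2\sqrt n}.
\]
Hence $b_n'(\theta)\to y_0$, $b_n''(\theta)\to V(y_0)$ and $b_n'''(\theta)\to V(y_0)V'(y_0)$ uniformly. The variance function $V_n$ of the family satisfies $V_n(b_n')=b_n''$ and $V_n'(b_n')=b_n'''/b_n''$. So $V_n\to V$ and $V_n'\to V'$ uniformly on $[\mu_L,\mu_U]$, and $V_n\in\mathcal V_p$ for large $n$.

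\end{document}
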